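# Honest Inference in Binary IV Models with an Unknown Covariate Density: Exact Limits under Weak Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the limiting minimax expected diameter of honest confidence sets for an overlap-weighted complier effect when a binary monotone instrument is weak and the covariate density is unknown. The covariate lies in $[0,1]^p$, and its density is restricted only by known bounds $0<A<1<B$. Three nuisance means have known Hölder smoothness $\beta\le1$, with $\beta<p/4$. Let the first-stage moment have order $n^{-a}$, and put $r_k=2\beta k/\{4\beta+(k-1)p\}$. For $r_{k+1}<a<r_k$, the minimax diameter at level $1-\alpha$ converges to
$$\frac{2(1-\alpha)}{T_{k-1}\{(B+A)/(B-A)\}},$$
where $T_{k-1}$ is a Chebyshev polynomial. These infinitely many limits also hold for the unweighted local average treatment effect. For the weighted effect and every $\beta<p/4$, the minimax diameter contracts exactly when $a\le2\beta/p$. For $\beta\le1$, the faster known-density rate remains attainable at laws with a uniform covariate or with nuisance means constant on two fixed cells, while coverage holds over all admissible densities. That rate cannot be improved at any interior law. The limits at the jump points, and the step heights for $\beta>1$, are not determined.

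## 1 Introduction and Related Literature

### 1.1 The question: a known density versus a bounded density

How much of a confidence guarantee under weak identification depends on knowing the covariate distribution? The manuscript *Honest Adaptation in Binary IV Models*, cited below as [HA], studies the ratio
$$\tau(P)=\frac{N(P)}{\Lambda(P)},\qquad N=E\operatorname{Cov}(Z,Y\mid X),\qquad \Lambda=E\operatorname{Cov}(Z,D\mid X),\tag{1.1}$$
on strata $\lambda_n\le\Lambda\le2\lambda_n$. Its covariate is scalar and known to be uniform, and its nuisance means have smoothness $\beta<1/4$. Theorem 3.1 of [HA] shows that the optimal honest expected diameter has order
$$\min\{1,\;n^{-4\beta/(4\beta+1)}/\lambda_n\}.\tag{1.2}$$
This order is the same at one simple reference law, over a simple submodel, and over the whole model. Unknown covariate distributions, higher dimension, the boundary $\beta=1/4$, and sharp constants are left open there.

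We let $X$ have any density on $[0,1]^p$ between two known bounds. The worst-case diameter is then no longer obtained by dividing an estimation rate by $\lambda_n$.

### 1.2 An exact limit and its contribution

Suppose that $\beta\le1$, $\beta<p/4$, and the density lies in $[A,B]$ with $0<A<1<B$. Theorem 3.1 gives finite-sample bounds whose leading constants agree. It shows that the minimax expected diameter tends to $2(1-\alpha)e_k$ whenever
$$n^{-r_k}\ll\lambda_n\ll n^{-r_{k+1}},\qquad e_k=1\Big/T_{k-1}\Big(\frac{B+A}{B-A}\Big).\tag{1.3}$$
The thresholds decrease from $r_1=1/2$ to $2\beta/p$. When $p=1$, the second threshold $r_2$ is the exponent in (1.2). Thus there is a range of instrument strengths in which the optimal sets do not contract but remain informative.

The mechanism is as follows. Groups of $k$ nearby observations measure the contribution of compliers with weight $f^k$, where $f$ is the local density, whereas the target uses weight $f$. Instrument strength determines the largest usable $k$. Treatment monotonicity writes $\tau$ in terms of two *nonnegative* contributions, so polynomial approximation of $1/f$ incurs only a relative error. A family of valid IV laws supported on the Chebyshev extremal points shows that this error is unavoidable.

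Theorem 3.2 also strengthens both halves of the theorem in [HA]. The upper bound (1.2) persists on the original model when coverage is required over all admissible densities. The lower bound holds at every interior law. Consequently, the three risks that coincide in [HA] separate once the density is unknown.

### 1.3 Relation to existing results

The IV model, the risk criteria, and the reference law come from [HA]. Our alternatives modify its eight-cell family by letting the density and the sign of the complier effect vary jointly. Evaluating length on one model while requiring coverage on another follows Cai and Low (2004). Integrating coverage probabilities to bound length is due to Pratt (1961), and data-dependent radii based on quadratic statistics appear in Robins and van der Vaart (2006).

Robins et al. (2008, 2009) developed the higher-order U-statistics and sign mixtures behind (1.2). Recent work treats densities that are only bounded. Aronow and Lopatto (2026) identify the minimax exponent for a constant conditional variance, using density-weighted moment matching in sparsely occupied blocks. Dobriban et al. (2026) give a two-scale estimator for that problem, and Hou and Li (2026) show that rough designs can slow pointwise treatment-effect estimation. These results concern rates and have no weakening denominator. The exponent $2\beta/p$ is familiar from difference-based variance estimation (Wang et al., 2008), and we claim no priority for it as an estimation exponent.

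The closest mechanism occurs in high-dimensional linear regression with unknown covariance. Verzelen and Gassiat (2018, Section 4.2) relate explained variance to recovering a first moment from higher moments. Kong and Valiant (2018, Theorems 1 and 2) use polynomial approximation and moment matching to trade sample size against accuracy. Wu and Yang (2019) use Chebyshev duality for support-size estimation. We borrow these ideas. The contribution is the exact limit (1.3) for a weakly identified causal ratio, which to our knowledge is new, together with the IV construction and inversion that establish it.

### 1.4 Scope and organization

Smoothness and the density bounds are known throughout. Section 2 specifies the experiment, Section 3 states the results, and Section 4 proves them. Section 5 gives an example and the limitations, and Section 6 concludes.

## 2 Model, Target, and Honest Inference

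### 2.1 Observations and instrumental-variable restrictions

The data are $n\ge2$ independent copies of $W=(Y,D,Z,X)$, with $Y,D,Z$ binary. The covariate $X\in[0,1]^p$ has an unknown density satisfying $A\le f\le B$, where $0<A\le1\le B<\infty$. Write $\zeta,\pi,\rho$ for the conditional means of $Z,D,Y$ given $X$. Put
$$g_{dy|z}(x)=P(D=d,Y=y\mid Z=z,X=x)$$
and
$$c_{dy}(x)=\operatorname{Cov}(Z,1\{D=d,Y=y\}\mid X=x)=\zeta(1-\zeta)(g_{dy|1}-g_{dy|0}).$$
For almost every $x$ and all $d,y,z$, we require
$$\tfrac14\le\zeta\le\tfrac34,\qquad g_{dy|z}\ge\tfrac1{16},\qquad c_{1y}\ge0\ge c_{0y}.\tag{2.1}$$
Given the first two conditions, the last is equivalent to the existence of potential outcomes and treatments satisfying conditional instrument independence, exclusion, and monotonicity ([HA], Section 2.1). That equivalence is pointwise in $x$, so it holds for every density.

### 2.2 Target parameter and identification strength

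Define $V_+=(D+Y)/2$ and $V_-=(1+D-Y)/2$, both with values in $[0,1]$. Let
$$\nu_\pm=E[V_\pm\mid X],\qquad w_\pm=\operatorname{Cov}(Z,V_\pm\mid X),\qquad \Lambda_\pm=Ew_\pm.$$
By (2.1),
$$w_+=\tfrac12(c_{11}-c_{00})\ge0,\qquad w_-=\tfrac12(c_{10}-c_{01})\ge0.\tag{2.2}$$
We have $\Lambda=\Lambda_++\Lambda_-$ and $N=\Lambda_+-\Lambda_-$. Hence
$$\tau=\psi(\Lambda_+,\Lambda_-)\in\Theta=[-1,1],\qquad \psi(x_+,x_-)=\frac{x_+-x_-}{x_++x_-}.$$
The unweighted local average treatment effect (LATE) of Imbens and Angrist (1994) is
$$\tau^{u}=\psi(E[\varpi w_+],E[\varpi w_-]),\qquad \varpi=\{4\zeta(1-\zeta)\}^{-1}\in[1,4/3].\tag{2.3}$$
The stratum is $\lambda\le\Lambda\le2\lambda$, for a known $\lambda=\lambda_n\in(0,1/32]$.

### 2.3 The large model and its submodels

Let $S=1\{X_1\ge1/2\}$, and fix $\beta,H>0$. The *seminorm* of a function is the largest Hölder constant, with exponent $\beta-\lceil\beta\rceil+1$, of its derivatives of order $\lceil\beta\rceil-1$ within the two cells of $S$. Distances use the maximum norm.

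The large model $\mathcal P_1$ consists of the laws satisfying Sections 2.1–2.2 for which $\zeta,\pi,\rho$ have seminorm at most $H$. We use two submodels:

- The simple model $\mathcal P_0$ requires $\zeta,\pi,\rho$ to be functions of $S$. It allows every admissible density.
- The uniform model $\mathcal P_U$ requires $f\equiv1$.

When $p=1$, $\beta<1/4$, and $H=2^{1+\beta}$, the class $\mathcal P_U$ is exactly the large model of [HA].

### 2.4 Honest confidence sets and diameter risk

Fix $\alpha\in(0,1/2)$. A procedure is a possibly randomized closed set $C_n\subseteq\Theta$ for which $\operatorname{dist}(t,C_n)$ is measurable for each $t$. The empty set has diameter zero. A procedure is *honest on* $\mathcal P'$ if $P\{\tau(P)\in C_n\}\ge1-\alpha$ for every $P\in\mathcal P'$. Define
$$L_n(\mathcal P;\mathcal P')=\inf_{C_n\text{ honest on }\mathcal P'}\ \sup_{P\in\mathcal P}E_P\operatorname{diam}C_n,\qquad L_n=L_n(\mathcal P_1;\mathcal P_1).$$

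The symbols $c,K$ denote positive constants that may change between occurrences. They depend only on $p,\beta,H,A,B,\alpha$ and, where these appear, on $k$ and $\kappa$.

## 3 Main Results and the Oracle Benchmark

### 3.1 Thresholds, heights, and interior laws

For $k\ge1$, put
$$\gamma=\frac{2\beta}{p},\qquad r_k=\frac{k\gamma}{k-1+2\gamma}.$$
When $A<B$, define $e_k$ by (1.3), where $T_j(\cos\theta)=\cos j\theta$. Then $e_1=1$, $e_2=(B-A)/(B+A)$, and $e_k\downarrow0$. If $\beta<p/4$, then $r_k$ decreases strictly to $\gamma$.

For $\kappa>0$, call $P\in\mathcal P_1$ *$\kappa$-interior* if the following hold:

- $\frac14+\kappa\le\zeta\le\frac34-\kappa$ and $g_{dy|z}\ge\frac1{16}+\kappa$;
- the three seminorms are at most $(1-\kappa)H$;
- $\Lambda\le(2-\kappa)\lambda$.

No margin is required in the monotonicity inequalities or the density bounds. Write $\sigma_z=2z-1$, and similarly for $d,y$. The reference law $P^*$ of [HA] has $f\equiv1$ and conditional probabilities $(1+6\lambda\sigma_z\sigma_d)/8$. It is $1/8$-interior and belongs to $\mathcal P_0\cap\mathcal P_U$.

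### 3.2 The exact limiting diameter

**Theorem 3.1 (Exact limit under an unknown density).** Suppose $A<1<B$ and $0<\beta<p/4$. Fix $k\ge1$. The following bounds hold for all $n\ge2$ and $0<\lambda\le1/32$.

*(i) Lower bounds.*
$$L_n\ge2(1-\alpha)e_k-K\big(\lambda n^{r_{k+1}}+n^{-1/3}\big),\qquad L_n\ge c\min\{1,n^{-r_{k+1}}/\lambda\}.\tag{3.1}$$

*(ii) Attainment.* If also $\beta\le1$, then
$$L_n\le2(1-\alpha)e_k+K(\lambda n^{r_k})^{-1/2},\qquad L_n\le Kn^{-\gamma}/\lambda.\tag{3.2}$$

In particular, if $\beta\le1$, $\lambda_nn^{r_k}\to\infty$, and $\lambda_nn^{r_{k+1}}\to0$, then
$$L_n\longrightarrow2(1-\alpha)e_k.\tag{3.3}$$
For $k=1$, the condition $\lambda_nn^{r_1}\to\infty$ may be dropped.

### 3.3 Simple laws, uniform laws, and the oracle

Put
$$\varepsilon_n=n^{-1/2}+n^{-4\beta/(4\beta+p)},\qquad q_{\beta,n}=\min\{1,\varepsilon_n/\lambda\},\qquad q_{0,n}=\min\{1,n^{-1/2}/\lambda\}.$$

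**Theorem 3.2 (Where the known-density rate persists).** Let $A\le1\le B$, $n\ge2$, and $0<\lambda\le1/32$.

*(i)* For every $\beta>0$ and every $\kappa$-interior $P$, we have $L_n(\{P\};\mathcal P_1)\ge c\,q_{\beta,n}$.

*(ii)* If $\beta\le1$, then $L_n(\mathcal P_0\cup\mathcal P_U;\mathcal P_1)\le Kq_{\beta,n}$. If $p/4\le\beta\le1$, then $L_n\le Kq_{0,n}$.

Taking $p=A=B=1$ recovers Theorem 3.1 of [HA], up to constants. The oracle rate of [HA] also extends to unknown densities.

**Proposition 3.3 (Simple-model oracle).** For all $n\ge2$ and $0<\lambda\le1/32$,
$$c\,q_{0,n}\le L_n(\{P^*\};\mathcal P_0)\le L_n(\mathcal P_0;\mathcal P_0)\le Kq_{0,n}.$$

### 3.4 Contraction and other targets

**Corollary 3.4.** Suppose $A<1<B$ and $0<\beta<p/4$, with $\beta>1$ allowed. Then
$$L_n\to0\quad\Longleftrightarrow\quad\limsup_n\frac{\log(1/\lambda_n)}{\log n}\le\frac{2\beta}p.$$
If also $\beta\le1$ and $\lambda_n=n^{-a}$ for large $n$, with $0<a\le\gamma$, then $L_n=n^{a-\gamma+o(1)}$.

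**Corollary 3.5.** Under the conditions for (3.3):

*(i)* The limit (3.3) holds with the unweighted LATE $\tau^u$ in place of $\tau$.

*(ii)* The minimax absolute error satisfies $\inf_{\hat\tau}\sup_{P\in\mathcal P_1}E_P|\hat\tau-\tau|\to e_k$.

## 4 Proofs and Attaining Procedure

We partition $[0,1]^p$ into $M=J^p$ equal cubes $I_j$, with $J\in\{2,4,8,\ldots\}$. Each cube lies in one cell of $S$. For $x\ge1$, the notation $M\approx x$ selects the smallest such $M\ge x$, so that $x\le M\le2^px$. Let $u=u(x)\in[0,1]^p$ be the rescaled position of $x$ in its cube.

If $\varphi$ is smooth with compact support in $(0,1)^p$, a function equal to $\pm\delta\varphi(u)$ on each cube has seminorm at most
$$K\delta J^\beta=K(\delta^2M^{\gamma})^{1/2}.\tag{4.1}$$
Indeed, its derivatives of order $\ell=\lceil\beta\rceil-1$ are bounded by $K\delta J^\ell$ and have Lipschitz constant at most $K\delta J^{\ell+1}$.

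Both halves of Theorem 3.1 use the following classical duality.

**Lemma 4.1.** Let $A<1<B$.

*(a)* For $k\ge2$, some polynomial $\Gamma_k$ of degree $k-2$ satisfies $|t\Gamma_k(t)-1|\le e_k$ on $[A,B]$.

*(b)* For $k\ge1$, there is a finitely supported random pair $(F,s^*)\in[A,B]\times\{\pm1\}$ with
$$E[s^*F]=e_kEF,\qquad E[s^*F^i]=0\quad(2\le i\le k).$$

*Proof.* For $k=1$, take $F=s^*=1$. For $k\ge2$, let
$$R(t)=e_kT_{k-1}\Big(\frac{B+A-2t}{B-A}\Big).$$
Then $R(0)=1$ and $|R|\le e_k$ on $[A,B]$. Thus $\Gamma_k=(1-R)/t$ proves (a).

There are points $A=t_1<\dots<t_k=B$ with $R(t_i)=(-1)^{i-1}e_k$. The Lagrange weights $\ell_i=\prod_{j\ne i}t_j/(t_j-t_i)$ have sign $(-1)^{i-1}$. They satisfy $\sum_i\ell_iG(t_i)=G(0)$ for every polynomial $G$ of degree below $k$. Taking $G=1$, $G=R$, and $G=t^m$ gives
$$\sum_i\ell_i=1,\qquad\sum_i|\ell_i|=1/e_k,\qquad\sum_i\ell_it_i^m=0\quad(1\le m<k).$$
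Give the point $(t_i,\operatorname{sign}\ell_i)$ probability proportional to $|\ell_i|/t_i$. This proves (b). ∎

### 4.1 The full-model lower bound

**Step 1: valid IV laws.** Choose $u_0\in(0,1)$ so small that, for every $F\in[A,B]$,
$$f_F(u)=F\,1\{u_1\le u_0\}+\frac{1-u_0F}{1-u_0}\,1\{u_1>u_0\}$$
takes values in $[A,B]$. This is possible because $A<1<B$. Each $f_F$ integrates to one.

Fix a smooth nonzero $\varphi$, with $0\le\varphi\le1$, compactly supported in the interior of the slab $\{u_1\le u_0\}$. Put $\mu=\int\varphi^2$ and $m_F=EF$, with $F$ from Lemma 4.1. Consider $M$ and $\delta>0$ satisfying
$$M\ge n,\qquad\delta^2\le c_1M^{-\gamma},\qquad\omega:=\frac{\delta^2\mu m_F}{6\lambda}\le1.\tag{4.2}$$
Here $c_1\le1/64$ is small enough that (4.1) is at most $H$. Put $h=\delta\varphi(u)$ and $h_0=6\lambda(1-\omega)$.

Given $F_j\in[A,B]$ and signs $s_j,v_j$, use the density $f_{F_j}(u)$ on $I_j$. On that cube, give $(Z,D,Y)$ the conditional probabilities
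$$g(z,d,y\mid x)=\tfrac18\big\{1+v_jh(\sigma_z-s_j\sigma_y)+(h^2+h_0)\sigma_z\sigma_d\big\}.\tag{4.3}$$
Since $2h\le1/4$ and $h^2+h_0\le1/4$, we have $g\ge1/16$. Summing over cells gives
$$\zeta=\frac{1+v_jh}2,\qquad\pi=\frac12,\qquad\rho=\frac{1-v_js_jh}2,\qquad c_{dy}=\frac{\sigma_d(h^2+h_0)+\sigma_ys_jh^2}8.$$
Thus (2.1) and the smoothness conditions hold. With $\bar F=M^{-1}\sum_jF_j$ and $\bar F_s=M^{-1}\sum_js_jF_j$,
$$\Lambda=\frac{3\lambda}2\Big\{1+\omega\Big(\frac{\bar F}{m_F}-1\Big)\Big\},\qquad N=\frac{3\lambda}2\,\omega\,\frac{\bar F_s}{m_F}.\tag{4.4}$$

**Step 2: a continuum of priors.** Fix $t\in[-1,1]$. Independently across cubes, draw $(F_j,s_j^*)$ as in Lemma 4.1(b), an independent sign $s_j'$ with mean $t$, and an independent fair sign $v_j$. Set $s_j=s_j^*s_j'$. Let $\Pi_t$ be the joint law of these variables, the sample, and the procedure's randomization. Let $Q_t$ be the marginal law of the sample.

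Let $\mathcal G_t$ be the event that both $|\bar F/m_F-1|$ and $|\bar F_s/m_F-te_k|$ are at most $M^{-1/3}/3$. Chebyshev's inequality gives $\Pi_t(\mathcal G_t^c)\le KM^{-1/3}$. On $\mathcal G_t$, (4.4) shows that $\lambda\le\Lambda\le2\lambda$. The drawn law therefore belongs to $\mathcal P_1$, and
$$|\tau-\omega te_k|\le\omega\,\frac{2M^{-1/3}/3}{1-1/3}=\omega M^{-1/3}.\tag{4.5}$$

**Step 3: groups of at most $k$ observations do not reveal $t$.** Every cube has probability exactly $1/M$. The cube labels are therefore independent of the prior variables. Given the labels, the observations in different cubes are independent.

Use Lebesgue measure for $u$ and the uniform probability for $(z,d,y)$. The mixture density of the $m$ observations in one cube is then
$$\mathcal L_{t,m}=E\Big[\prod_{l=1}^mf_F(u_l)\prod_{l=1}^m\big\{1+(h_l^2+h_0)\sigma_{z_l}\sigma_{d_l}+vh_l(\sigma_{z_l}-s\sigma_{y_l})\big\}\Big].$$
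Average the second product over $v$. The result has the form $G_0+sG_1$, where $G_0,G_1$ depend only on the observations.

Only terms with an even number of factors $vh_l(\sigma_{z_l}-s\sigma_{y_l})$ survive this averaging. The term with none of them does not involve $s$. Each remaining term has absolute value at most $\delta^22^m$, and there are at most $2^m$ terms. Hence $|G_1|\le\delta^24^m$, and $G_1=0$ unless at least two of the $u_l$ lie in the slab. Moreover,
$$\mathcal L_{t,m}-\mathcal L_{0,m}=t\,G_1\,E\Big[s^*\prod_{l=1}^mf_F(u_l)\Big].\tag{4.6}$$
If at least two points lie in the slab, the last product is a linear combination of $F^2,\ldots,F^m$. Lemma 4.1(b) therefore makes (4.6) vanish for $m\le k$.

For $m>k$, (4.6) is at most $\delta^2(4B)^m$ in absolute value, while $\mathcal L_{0,m}\ge(A/2)^m$. The Kullback–Leibler divergence is at most the $\chi^2$ divergence, hence at most $\delta^4(32B^2/A)^m$. A given cube contains $m$ points with probability at most $(n/M)^m/m!$. The chain rule and $M\ge n$ give
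$$\operatorname{KL}(Q_t\|Q_0)\le M\delta^4\sum_{m>k}\frac{(32B^2n/(AM))^m}{m!}\le K\frac{\delta^4n^{k+1}}{M^k}.$$
By Pinsker's inequality,
$$\sup_t\operatorname{TV}(Q_t,Q_0)\le K\vartheta,\qquad\vartheta=(\delta^4n^{k+1}M^{-k})^{1/2}.\tag{4.7}$$

**Step 4: transferring coverage.** Let $C_n$ be honest on $\mathcal P_1$. By (4.5), the event $\{\operatorname{dist}(\omega te_k,C_n)\le\omega M^{-1/3}\}$ has $\Pi_t$-probability at least $1-\alpha-KM^{-1/3}$. It depends only on the sample and the randomization. Thus, for every $y\in[-\omega e_k,\omega e_k]$,
$$\Pi_0\big(\mathcal G_0\cap\{\operatorname{dist}(y,C_n)\le\omega M^{-1/3}\}\big)\ge1-\alpha-K(M^{-1/3}+\vartheta).$$
The set of $y$ within that distance of $C_n$ has Lebesgue measure at most $\operatorname{diam}C_n+2\omega M^{-1/3}$. Also, $E_{\Pi_0}[1_{\mathcal G_0}\operatorname{diam}C_n]$ is at most the worst-case risk of $C_n$. Integrating over $y$ gives
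$$L_n\ge2\omega\big\{(1-\alpha)e_k-K(M^{-1/3}+\vartheta)\big\}.\tag{4.8}$$

**Step 5: choosing the scale.** The first bound in (3.1) is trivial unless $\lambda n^{r_{k+1}}$ is below a small constant. In that case choose $\delta$ so that $\omega=1$, and take the largest partition size $M$ with $\delta^2\le c_1M^{-\gamma}$. Since $r_{k+1}>\gamma$, this gives $M\ge n$. Maximality gives $M\ge c\lambda^{-1/\gamma}$. Therefore
$$\vartheta^2\le K\lambda^{2+k/\gamma}n^{k+1}=K(\lambda n^{r_{k+1}})^{2+k/\gamma}\le K(\lambda n^{r_{k+1}})^2,$$
and (4.8) proves the bound.

For the second bound, take $M\approx K_0n^{(k+1)/(k+2\gamma)}$ and the largest $\delta$ allowed by (4.2). Then $\vartheta^2\le K_0^{-k}$ and $M^{-1/3}\le K_0^{-1/3}$. A large fixed $K_0$ makes the braces in (4.8) at least $(1-\alpha)e_k/2$. Finally, $\omega\ge c\min\{1,n^{-r_{k+1}}/\lambda\}$. This proves Theorem 3.1(i). ∎

### 4.2 The full-model upper bound

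For a bounded function $a$ of $W$, write $\langle a\rangle_j=M\,E[a(W)1\{X\in I_j\}]$. In particular, $f_j:=\langle1\rangle_j\in[A,B]$ and $M^{-1}\sum_jf_j=1$.

**Lemma 4.2.** Let $|a_1|,\ldots,|a_m|\le1$ and $n\ge m$. Average the kernel
$$M^{m-1}1\{X_1,\ldots,X_m\text{ share a cube}\}\prod_{l=1}^ma_l(W_l)$$
over ordered $m$-tuples of distinct observations. The result is unbiased for $M^{-1}\sum_j\prod_l\langle a_l\rangle_j$. Its variance is at most $K_m\sum_{i=1}^mM^{i-1}/n^i$, where $K_m$ depends only on $m$ and $B$.

*Proof.* Unbiasedness follows from independence. Suppose two tuples share $i\ge1$ observations. The product of their kernels vanishes unless all $2m-i$ observations share a cube. This event has probability at most $(B/M)^{2m-i-1}$, so the covariance is at most $B^{2m}M^{i-1}$. Such pairs form a fraction at most $\binom mi(m/n)^i$ of all pairs of tuples. Disjoint tuples are independent. ∎

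Given statistics $\widehat\Lambda_\pm$, a number $e\in[0,1)$, and a radius $R\ge0$, define the interval
$$C=\operatorname{cl}\big\{\psi(x):x\in[0,\infty)^2\setminus\{0\},\ |\widehat\Lambda_\pm-x_\pm|\le ex_\pm+R\text{ for both signs}\big\}.\tag{4.9}$$

**Lemma 4.3.** Put $\Delta=\max_\pm(|\widehat\Lambda_\pm-\Lambda_\pm|-e\Lambda_\pm)_+$. If $\Delta\le R$, then $\tau\in C$. In every case,
$$\operatorname{diam}C\le2e+\frac{16(R+\Delta)}{(1-e)^2\Lambda}.$$

*Proof.* For the first claim, take $x_\pm=\Lambda_\pm$. The second is trivial if $\Delta>(1-e)\Lambda/4$, so assume otherwise.

Put $y_\pm=\max(\widehat\Lambda_\pm,0)$, and let $\mathcal R$ be the rectangle with sides $[y_\pm/(1+e),\,y_\pm/(1-e)]$. Since $y_\pm\ge(1-e)\Lambda_\pm-\Delta$, every $\tilde x\in\mathcal R$ satisfies $\tilde x_++\tilde x_-\ge(1-e)\Lambda/4$.

Each feasible $x$ in (4.9) is within $R/(1-e)$ of some $\tilde x\in\mathcal R$ in both coordinates. The identity
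$$\psi(\tilde x)-\psi(x)=\frac{\{1-\psi(x)\}(\tilde x_+-x_+)-\{1+\psi(x)\}(\tilde x_--x_-)}{\tilde x_++\tilde x_-}$$
then gives $|\psi(\tilde x)-\psi(x)|\le8R/\{(1-e)^2\Lambda\}$.

It remains to show that $\psi(\mathcal R)$ has diameter at most $2e$. If $y_+y_-=0$, it is a single point. Otherwise, $\psi(\tilde x)=\tanh\{\frac12\log(\tilde x_+/\tilde x_-)\}$, and the argument of $\tanh$ ranges over an interval of length $2\operatorname{artanh}e$. The increment of $\tanh$ over such an interval is largest when the interval is centered at zero, where it equals $2e$. ∎

We apply the lemma as follows. Suppose a statistic $\widehat Q\ge0$ and a known number $\varepsilon>0$ satisfy $E(\Delta-\widehat Q)_+\le\varepsilon$ throughout the coverage model. Take $R=\widehat Q+\varepsilon/\eta$, with $0<\eta<1$. Markov's inequality and Lemma 4.3 give
$$P(\tau\notin C)\le\eta,\qquad E\operatorname{diam}C\le2e+\frac{32(E\widehat Q+\varepsilon/\eta)}{(1-e)^2\lambda}.\tag{4.10}$$
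When the sample is too small to define a statistic below, we use $C=\Theta$ and enlarge the constant.

**The polynomial procedure.** Let $\beta\le1$, $k\ge2$, and $M\approx n^{k/(k-1+2\gamma)}$. Since $\gamma<1/2$, we have $M\ge n$. Define
$$\theta_\pm=\frac1M\sum_j\Gamma_k(f_j)\big\{\langle1\rangle_j\langle ZV_\pm\rangle_j-\langle Z\rangle_j\langle V_\pm\rangle_j\big\}.\tag{4.11}$$
The braces equal
$$f_j^2\big\{E[w_\pm\mid I_j]+\operatorname{Cov}(\zeta,\nu_\pm\mid I_j)\big\}.$$
The covariance is at most $H^2M^{-\gamma}$ in absolute value, and $\Lambda_\pm=M^{-1}\sum_jf_jE[w_\pm\mid I_j]$. Lemma 4.1(a) and the nonnegativity in (2.2) therefore give
$$|\theta_\pm-\Lambda_\pm|\le e_k\Lambda_\pm+2H^2M^{-\gamma}.\tag{4.12}$$
This step uses treatment monotonicity: it makes the approximation error proportional to $\Lambda_\pm$.

The summand in (4.11) is a polynomial of degree $k$ in cube moments, with no constant term. Lemma 4.2 supplies unbiased estimators $\widehat\Lambda_\pm$ of $\theta_\pm$ with variance at most $KM^{k-1}/n^k\le Kn^{-2r_k}$. Also $M^{-\gamma}\le n^{-r_k}$. Hence (4.10) applies with $e=e_k$, $\widehat Q=0$, and $\varepsilon=Kn^{-r_k}$.

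For $\eta\le\alpha$, replace $C$ by the empty set with independent probability $\alpha-\eta$. The resulting procedure is honest on $\mathcal P_1$, and its risk is at most
$$(1-\alpha+\eta)\Big\{2e_k+\frac K{\eta\lambda n^{r_k}}\Big\}.\tag{4.13}$$
Take $\eta=(\lambda n^{r_k})^{-1/2}$ if this is at most $\alpha$. Otherwise the first bound in (3.2) is trivial for large $K$.

For $k=1$, report $\Theta$ with probability $1-\alpha$ and the empty set otherwise. This gives $L_n\le2(1-\alpha)$ for every $\lambda$.

**A difference procedure.** Here $\beta\le1$ and $\gamma$ is arbitrary. The closure of each summary cell is the image of $[0,1]$ under a $1/p$-Hölder map, namely a rescaled Hilbert curve (Sagan, 1994). Order the observations first by cell and then by their least preimage, and read indices cyclically. Apart from at most two consecutive pairs, consecutive points share a cell and their distances satisfy $\sum_i\|X_{i+1}-X_i\|^p\le K$.

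By Jensen's inequality, the sum of squared consecutive differences of $\zeta$, or of $\nu_\pm$, is at most $Kn^{1-\min(\gamma,1)}$. For $n\ge3$, put
$$\widehat\Lambda_\pm=\frac1n\sum_i(Z_i-Z_{i-1})(V_{\pm,i}-V_{\pm,i+1}).$$
Given the covariates, the $i$th summand has mean
$$w_\pm(X_i)+\{\zeta(X_i)-\zeta(X_{i-1})\}\{\nu_\pm(X_i)-\nu_\pm(X_{i+1})\}.$$
Each summand is bounded by one and is conditionally dependent on at most four others. Thus the conditional variance of $\widehat\Lambda_\pm$ is at most $5/n$. The average of the $w_\pm(X_i)$ has mean $\Lambda_\pm$ and variance at most $1/n$. Cauchy–Schwarz bounds the remaining term, giving
$$E|\widehat\Lambda_\pm-\Lambda_\pm|\le K(n^{-\gamma}+n^{-1/2}).$$
Apply (4.10) with $e=\widehat Q=0$ and $\eta=\alpha$. This completes Theorem 3.1 and proves the last assertion of Theorem 3.2(ii). ∎

### 4.3 Simple laws, uniform laws, and the oracle

**Lower bounds.** Let $P$ be $\kappa$-interior, with conditional probabilities $g(z,d,y\mid x)\ge1/64$. Replacing $Y$ by $1-Y$ preserves the models and reverses $\tau$, so we may assume $\tau(P)\le0$. Put $b_{11}=1$, $b_{00}=-1$, and $b_{10}=b_{01}=0$.

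Both families below retain the density of $P$. They increase $\Lambda_+$ by some $\xi\le\kappa\lambda$ and leave $\Lambda_-$ unchanged. They therefore remain in the stratum and increase $\tau$ by
$$\frac{\xi\{1-\tau(P)\}}{\Lambda+\xi}\ge\frac{\xi}{2\lambda}.$$
Suppose their sample mixture is within total variation $(1-2\alpha)/2$ of $P^{\otimes n}$. Under $P$, an honest set then contains both targets with probability at least $(1-2\alpha)/2$. Consequently,
$$E_P\operatorname{diam}C_n\ge\frac{(1-2\alpha)\xi}{4\lambda}.\tag{4.14}$$

The first family is the single law $g+\xi\sigma_zb_{dy}$, with $\xi=c\min(\lambda,n^{-1/2})$. It leaves $\zeta,\pi,\rho$ unchanged and adds $\xi b_{dy}$ to $c_{dy}$. For small $c$ it belongs to $\mathcal P_1$, and to $\mathcal P_0$ if $P$ does. Its one-observation $\chi^2$ divergence from $P$ is at most $K\xi^2$. Thus (4.14) gives the bound $cq_{0,n}$, including the lower bound in Proposition 3.3.

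For the second family, take $M\approx n^{2/(1+2\gamma)}$ and $\delta^2=c\min(\lambda,M^{-\gamma})$. Fix a smooth nonzero $\varphi$ with compact support in $(0,1)^p$ and $0\le\varphi\le1$. On $I_j$, put $h_v=v_j\delta\varphi(u)$ and
$$g_v=g+h_v\big\{\sigma_zP(D=d,Y=y\mid x)-P(Z=z\mid x)\,b_{dy}\big\}.$$
The nuisance means become $\zeta+h_v$, $\pi-h_v$, and $\rho-h_v$. Expanding the covariance shows that $c_{dy}$ becomes $c_{dy}+h_v^2b_{dy}$, so monotonicity is preserved. By (4.1) and interiority, the other restrictions hold for small $c$. The increase in $\Lambda_+$ is $\xi=Eh_v^2$, which has order $\delta^2$ and does not depend on $v$.

The likelihood ratio $g_v/g$ equals $1+v_j\phi(W)$ on $I_j$, where $E[\phi\mid X]=0$ and $|\phi|\le K\delta$. Put $\xi_j=E[\phi^21\{X\in I_j\}]\le K\delta^2/M$. For the sample mixture over independent fair signs,
$$1+\chi^2=E_{v,v'}\Big(1+\sum_jv_jv_j'\xi_j\Big)^n\le\prod_j\cosh(n\xi_j)\le\exp(Kn^2\delta^4/M).$$
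Since $n^2\delta^4/M\le c^2$, (4.14) applies for small $c$. Together, the two families prove Theorem 3.2(i).

**Upper bounds.** Let $\beta\le1$ and $M\approx n^{2/(1+2\gamma)}$. Use half the sample to form pilots $\hat\zeta,\hat\nu_\pm$ with values in $[0,1]$, constant on each $I_j$. Condition on the pilots and define
$$\theta_\pm=E[(Z-\hat\zeta)(V_\pm-\hat\nu_\pm)]-\frac1M\sum_j\langle Z-\hat\zeta\rangle_j\langle V_\pm-\hat\nu_\pm\rangle_j.\tag{4.15}$$
By Lemma 4.2, the other half estimates $\theta_\pm$ with mean absolute error at most $K(n^{-1/2}+\sqrt M/n)\le K\varepsilon_n$.

Let $b_j=E[\zeta-\hat\zeta\mid I_j]$ and $b_{\pm,j}=E[\nu_\pm-\hat\nu_\pm\mid I_j]$. The first term of (4.15) equals
$$\Lambda_\pm+\frac1M\sum_jf_j\{b_jb_{\pm,j}+\operatorname{Cov}(\zeta,\nu_\pm\mid I_j)\}.$$
The subtracted term equals $M^{-1}\sum_jf_j^2b_jb_{\pm,j}$. Therefore
$$|\theta_\pm-\Lambda_\pm|\le H^2M^{-\gamma}+\frac BM\sum_j|1-f_j|\,|b_jb_{\pm,j}|.\tag{4.16}$$

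We use two choices of pilot. Each averages the responses over the cells of a partition and equals $1/2$ on empty cells.

*(a) The two cells of $S$.* The last term of (4.16) is at most $KQ$, where
$$Q=\frac1M\sum_j\big\{\langle Z-\hat\zeta\rangle_j^2+\langle V_+-\hat\nu_+\rangle_j^2+\langle V_--\hat\nu_-\rangle_j^2\big\}.$$
On $\mathcal P_0$, the pilots estimate constants, so $EQ\le K/n$.

*(b) A partition into $M_0\approx n^{1/(1+\gamma)}$ cubes.* This is no finer than the partition into $M$ cubes. Given the covariates, an average of $m\ge1$ responses in one cube has bias at most $HM_0^{-\gamma/2}$ and fourth central moment at most $K/m^2$. The binomial count $m$ satisfies $E(1+m)^{-2}\le K(M_0/n)^2$. Hence, throughout $\mathcal P_1$,
$$E\,\frac1M\sum_j(b_j^4+b_{\pm,j}^4)\le K\{M_0^{-2\gamma}+(M_0/n)^2\}\le K\varepsilon_n.$$
Use $|1-f_j||b_jb_{\pm,j}|\le(1-f_j)^2+b_j^4+b_{\pm,j}^4$. Apart from a term with mean at most $K\varepsilon_n$, the last term of (4.16) is at most $KQ$, where now
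$$Q=\frac1M\sum_j(f_j-1)^2=\frac1M\sum_j\langle1\rangle_j^2-1.$$
On $\mathcal P_U$, this is zero.

In either case, Lemma 4.2 estimates $Q$ with mean absolute error at most $K\varepsilon_n$. Let $\widehat Q$ be $K$ times the positive part of that estimate, and take $e=0$. Then $E(\Delta-\widehat Q)_+\le K\varepsilon_n$ on all of $\mathcal P_1$. Moreover, $E\widehat Q\le K\varepsilon_n$ on $\mathcal P_0$ in case (a), and on $\mathcal P_U$ in case (b). Intersect the two sets given by (4.10), each with $\eta=\alpha/2$. This proves Theorem 3.2(ii).

For the oracle, use the pilots in (a) and only the first term of (4.15). On $\mathcal P_0$, its conditional bias has mean absolute value at most $K/n$, and its sampling error is at most $Kn^{-1/2}$. Then (4.10) proves the upper bound in Proposition 3.3. ∎

### 4.4 The corollaries

**Proof of Corollary 3.4.** If the limit superior exceeds $\gamma$, it exceeds some $r_{k+1}$. Along a subsequence, (3.1) then bounds $L_n$ away from zero.

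For the converse, let $\mathbf b=(\mathbf b_1,\ldots,\mathbf b_\ell)^\top$ be an orthonormal basis, in $L^2[0,1]^p$, of the polynomials of degree below $\beta$. Evaluate it at $u(X)$. The matrix $\mathbf G_j=\langle\mathbf b\mathbf b^\top\rangle_j$ has eigenvalues in $[A,B]$. Put
$$\Psi_{\pm,j}=\langle ZV_\pm\rangle_j-\langle Z\mathbf b\rangle_j^\top\mathbf G_j^{-1}\langle V_\pm\mathbf b\rangle_j.$$
This equals $\langle w_\pm\rangle_j$ plus the inner product of the residuals of $\zeta$ and $\nu_\pm$ after density-weighted polynomial projection on $I_j$. Taylor's theorem bounds that inner product by $KM^{-\gamma}$.

Fix $e\in(0,1)$. Choose a polynomial $\Gamma$ with $|t\Gamma(t)-1|\le e$ on $[A^\ell,B^\ell]$, and set
$$\theta_\pm=\frac1M\sum_j\Gamma(\det\mathbf G_j)\det(\mathbf G_j)\,\Psi_{\pm,j}.$$
As in (4.12), $|\theta_\pm-\Lambda_\pm|\le e\Lambda_\pm+KM^{-\gamma}$. By the adjugate formula, the summand is a polynomial in cube moments with no constant term. Let $k$ be its degree, and take $M\approx n^{k/(k-1+2\gamma)}$. Lemma 4.2 and (4.10) give
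$$L_n\le2e+K_en^{-r_k}/\lambda_n,$$
where $K_e$ also depends on $e$. Since $r_k>\gamma$, the second term tends to zero. Let $e\downarrow0$.

The statement $L_n=n^{a-\gamma+o(1)}$ follows from the second bounds in (3.1) and (3.2), because $r_{k+1}\downarrow\gamma$. ∎

**Proof of Corollary 3.5.** *(i)* The first lower bound in (3.1) uses $h_0=0$. In that case, on $I_j$, the function $\varpi w_\pm$ equals $h^2/\{4(1-h^2)\}$ when $s_j=\pm1$, and zero otherwise. Thus $\tau^u=\bar F_s/\bar F=\tau$ for every law in the construction, and the lower bound is unchanged.

The upper bound for $k=1$ is immediate. For $k\ge2$, fix $\varepsilon>0$ with $e_k+2\varepsilon<1$. Estimate $\zeta$ from half the sample by averages over a fixed, sufficiently fine dyadic partition, clipped to $[1/4,3/4]$. The resulting $\hat\varpi$ satisfies $\sup|\hat\varpi/\varpi-1|\le\varepsilon$ with probability tending to one, uniformly over $\mathcal P_1$.

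For large $n$, weight the $j$th summand of (4.11) by the value of $\hat\varpi$ on $I_j$, and estimate the sum from the other half. On the preceding event, the argument for (4.12) gives
$$|\theta_\pm-E[\varpi w_\pm]|\le(e_k+2\varepsilon)E[\varpi w_\pm]+KM^{-\gamma}.$$
Apply Lemma 4.3 to $E[\varpi w_\pm]$, whose sum is at least $\lambda$. Allocate error $\eta/2$ to the pilot and $\eta/2$ to (4.10), and randomize as in (4.13). The limit superior of the risk is at most $2(1-\alpha+\eta)(e_k+2\varepsilon)$. Let $\eta,\varepsilon\downarrow0$.

*(ii)* For $k=1$, use $\hat\tau=0$. For $k\ge2$, use the midpoint of the unrandomized interval in Section 4.2, or zero if it is empty. Its error is at most $\frac12\operatorname{diam}C+2\cdot1\{\tau\notin C\}$. Its risk is therefore at most $e_k+2\eta+o(1)$, and $\eta$ is arbitrary.

Conversely, we may clip any estimator to $\Theta$. Take $\omega=1$ as in Step 5. Under $\Pi_{\pm1}$, with probability tending to one, the drawn law lies in $\mathcal P_1$ and its target is $\pm e_k+o(1)$. Also $\operatorname{TV}(Q_1,Q_{-1})\to0$ by (4.7). Since $|\hat\tau-e_k|+|\hat\tau+e_k|\ge2e_k$, the worst-case risk is at least $e_k-o(1)$. ∎

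## 5 Implications and Finite-Sample Limitations

### 5.1 Contraction regimes

Take $p=1$, $\beta=1/8$, and $\frac12\le f\le\frac32$. Then $r_k=k/(4k-2)$ and $e_k=1/T_{k-1}(2)$. For $\lambda_n=n^{-a}$, the results give the following limits.

| Range of $a$ | $\lim L_n/\{2(1-\alpha)\}$ | Does $L_n(\mathcal P_0\cup\mathcal P_U;\mathcal P_1)$ contract? |
|---|---|---|
| $a>1/3$ | $1$ | no |
| $3/10<a<1/3$ | $1/2$ | yes |
| $2/7<a<3/10$ | $1/7$ | yes |
| $5/18<a<2/7$ | $1/26$ | yes |
| $\vdots$ | $\vdots$ | yes |
| $0<a\le1/4$ | $0$ | yes |

With a known uniform density, the minimax diameter contracts for every $a<1/3$. Arbitrarily tight bounds $A<1<B$ move this threshold to $1/4$. The bounds determine the step heights, but not their locations.

### 5.2 What the limits do not show

At a jump point $a=r_k$, with $k\ge2$, Theorem 3.1 only places the limit points between $2(1-\alpha)e_k$ and $2(1-\alpha)e_{k-1}$. For $a<\gamma$, we determine the exponent but not the subpolynomial factor.

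Adjacent thresholds become close as $k$ grows, and the remainder constants depend on $k$. The later steps may therefore be visible only at very large sample sizes.

The factor $1-\alpha$ is attained by occasionally reporting an empty set, which expected diameter rewards but which is not advisable in practice. Corollary 3.5(ii) shows that the heights $e_k$ do not depend on this device.

## 6 Discussion and Conclusion

For $\beta\le1$, an unknown bounded density leaves the rate of [HA] intact at simple laws and at uniform laws. When also $\beta<p/4$, it changes the worst case: the single transition from a contracting to an uninformative set becomes infinitely many steps with exact Chebyshev heights. The same heights govern the unweighted LATE.

The upper bounds rest on the nonnegativity supplied by treatment monotonicity, and the lower bounds use laws that satisfy every IV restriction. The limits at the jump points, the heights for $\beta>1$, and unknown smoothness remain open.

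## References

[HA] *Honest Adaptation in Binary IV Models* (running title). Manuscript.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Cai, T. T. and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. *Ann. Statist.* 32.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. *Econometrica* 62.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Pratt, J. W. (1961). Length of confidence intervals. *J. Amer. Statist. Assoc.* 56.

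Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34.

Sagan, H. (1994). *Space-Filling Curves*. Springer.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* 36.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.
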